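# On the convergence of Tikhonov solutions along dense sequences of sampling points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear inverse problem whose data are random and are collected at a deterministic sequence of points that is only known to be dense. We ask when the Tikhonov solutions computed with a smooth convex loss are consistent along every such sequence. For the square loss they always are. For the logistic loss, the Poisson loss and other losses with a nonzero second order bias, we prove a necessary and sufficient condition on the reproducing kernel: the sum of the leave-one-out interpolation variances must be bounded over all finite sets. For a Sobolev kernel of order $s$ in dimension $d$ this means $s\ge d$. Below this threshold there are dense sequences along which no choice of the regularization parameter makes logistic or Poisson regression consistent. For periodic kernels with $s<d-1$, even the mean of the fitted logistic regression function can diverge.

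## 1. Introduction

Suppose that an element $f$ of a Hilbert space has to be recovered from
$$y=Af,$$
where the linear operator $A$ maps into functions on a set $\mathcal X$, and that $y$ is accessible only through outputs $Y_1,Y_2,\dots$ recorded at points $x_1,x_2,\dots$ The Tikhonov solution minimizes the sum of the losses $V(Y_i,Af(x_i))$ plus a multiple of $\|f\|^2$.

Guastavino and Benvenuto [7] identify this problem with an approximation problem in a reproducing kernel Hilbert space (RKHS), and they distinguish three kinds of sampling. In the *stochastic* case points and outputs are random. In the *deterministic* case neither is, and their only hypothesis on the points is density. In the *semi-stochastic* case, which contains the maximum likelihood approach, the points are deterministic and the outputs are random. They discuss convergence in the first two cases.

We ask whether density is enough in the third. A dense sequence need not be equidistributed, so the empirical risk may have no limit, and the Riemann sum argument of [7] is not available. The answer turns out to depend jointly on the loss and on the kernel.

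### 1.1. Our contribution

For a finite set $F\subset\mathcal X$ let $\mathbf K_F$ be the kernel matrix. The relevant quantity is
$$\Pi=\sup_F\ \sum_{x\in F}\frac1{(\mathbf K_F^{-1})_{xx}},$$
where $F$ ranges over the sets with $\mathbf K_F$ invertible. If $\Pi<\infty$, every linear functional of the solution is recovered along every dense sequence (Theorem 1). If $\Pi=\infty$, the small biases of the individual fitted values can be made to add up (Theorem 2). Together these results give a characterization (Corollary 1).

We then show that a Sobolev kernel has $\Pi<\infty$ exactly when $s\ge d$. Thus logistic regression with the Laplace kernel is consistent along every dense sequence on an interval, but not on a square (Corollary 2). For rougher periodic kernels the failure also affects prediction (Theorem 3).

### 1.2. Related works

In finite dimension, divergence of the smallest eigenvalue of the design matrix gives strong consistency for least squares [13] and for generalized linear models with bounded regressors [2]. For the square loss in a RKHS, dense designs are treated in [11], and [21] gives pointwise error bounds for every fixed design. Theorem 3 shows that these bounds do not extend to the fitted function of logistic regression.

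For other losses, the consistency results that we know in infinite dimension assume a design distribution, or a limit of the empirical ones [3, 4, 10, 20]. Bounds for fixed designs are available under a smallness condition on the leverages [9], or for a restricted range of the regularization parameter [22].

The accumulation of biases of order $1/m$, computed in [5], goes back to Neyman and Scott [16]. It underlies the role of the ratio $p^2/n$ in models with $p$ parameters [8, 18]. The quantity $\Pi$ takes the place of this ratio when the design is arbitrary. A nearby threshold, $s>d$, decides whether a Gaussian process has its paths in a RKHS [19]. Our condition is different, since it holds at $s=d$.

Section 2 describes the setting and studies $\Pi$. Section 3 proves convergence, Section 4 proves divergence, and Section 5 lists what remains open.

## 2. Infinite dimensional setting

### 2.1. Semi-stochastic samples

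**Assumption 1.** $\mathcal X$ is a compact metric space, $\mathcal H_1$ is a real separable Hilbert space, and $Af(x)=\langle f,\phi_x\rangle$ for a continuous map $x\mapsto\phi_x$ whose values span a dense subspace.

The last requirement amounts to replacing $\mathcal H_1$ by $\mathrm{Ker}(A)^\perp$. Then $A$ is unitary onto the RKHS $\mathcal H_K$ with kernel $K(x,x')=\langle\phi_x,\phi_{x'}\rangle$. We put $\kappa=\max_x\|\phi_x\|$, fix $f^\dagger\in\mathcal H_1$, and write $y=Af^\dagger$.

A *design* is a deterministic sequence $(x_i)$ in $\mathcal X$, with repetitions allowed. We write $\phi_i=\phi_{x_i}$. As in [7], a map $\vartheta$ assigns to each $z\in\mathbb R$ a law on an output space $\mathcal Y$, and the $Y_i$ are independent with laws $\vartheta(y(x_i))$. We denote expectation under $\vartheta(z)$ by $\mathbb E_z$, and derivatives of $V(Y,z)$ in $z$ by primes.

**Assumption 2.** $V$ is measurable, and of class $C^4$ in $z$. For every bounded interval $Z$:

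- a) on $\mathcal Y\times Z$ the functions $V'',V''',V''''$ are bounded, and $V''$ has a positive lower bound;
- b) $\mathbb E_zV'(Y,z)=0$ for $z\in Z$, and $\sup_{z\in Z}\mathbb E_z|V'(Y,z)|^q<\infty$ for every $q\ge1$.

The first part of b) says that $z$ minimizes the expected loss under $\vartheta(z)$. With all derivatives evaluated at $(Y,z)$, define
$$w(z)=\mathbb E_zV'',\qquad \beta(z)=\frac{\mathbb E_z[V'V'']}{w(z)^2}-\frac{\mathbb E_z[V''']\,\mathbb E_z[(V')^2]}{2w(z)^3}.$$
The number $\beta(z)/m$ is the classical second order bias of the estimate of $z$ from $m$ outputs.

**Example 1.** Let $\vartheta$ be a nondegenerate natural exponential family with cumulant function $\Lambda$ finite on $\mathbb R$, and let $V(Y,z)=\Lambda(z)-Yz$. Assumption 2 holds, and $\beta=-\Lambda'''/(2\Lambda''^2)$. So $\beta=0$ for Gaussian data, $\beta(z)=\sinh z$ for logistic regression, and $\beta(z)=-e^{-z}/2$ for Poisson regression.

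For $\alpha>0$ the Tikhonov solution $\hat f_{n,\alpha}$ is the minimizer of
$$\Phi_n(f)=\sum_{i\le n}V(Y_i,Af(x_i))+\frac\alpha2\|f\|^2 .$$
The parameter of [7] is $\lambda=\alpha/(2n)$.

**Definition 1.** A design is *dense* if it visits every nonempty open set infinitely often. Estimators $\hat f_n$ are *consistent* if $\langle v,\hat f_n-f^\dagger\rangle\to0$ in probability for every $v\in\mathcal H_1$.

**Remark 1.** Consistency is equivalent to $T(\hat f_n-f^\dagger)\to0$ in probability for every Hilbert–Schmidt operator $T$. For the nontrivial direction, take an independent centered Gaussian $v$ with covariance $T^*T$. Then $\langle v,\hat f_n-f^\dagger\rangle$ tends to zero in probability by dominated convergence, and it has the law of $\|T(\hat f_n-f^\dagger)\|$ times an independent standard normal variable. In particular, consistency implies $A\hat f_n\to y$ in $L^2(\nu)$, in probability, for every finite measure $\nu$.

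**Remark 2.** It is natural to keep $\alpha$ fixed. Any unbounded sequence $\alpha_n$ chosen in advance fails already for the square loss with exact data, $\mathcal H_1=\mathbb R$ and $\phi_x=x\in[0,1]$. Indeed, $\sum x_i^2$ can diverge arbitrarily slowly along a dense design.

### 2.2. Leave-one-out variances

**Definition 2.** For a finite set $F$, a point $x\in F$ and a set $U\subset\mathcal X$, let
$$p_F(x)=\mathrm{dist}\big(\phi_x,\ \mathrm{span}\{\phi_{x'}:x'\in F\setminus\{x\}\}\big),\qquad \Pi(U)=\sup_{F\subset U}\sum_{x\in F}p_F(x)^2 .$$
We write $\Pi=\Pi(\mathcal X)$.

Equivalently, $p_F(x)$ is the largest value at $x$ of a function in the unit ball of $\mathcal H_K$ that vanishes on $F\setminus\{x\}$. Deleting other points can only increase it, so $\Pi(U\cup U')\le\Pi(U)+\Pi(U')$. By deleting the points where $p_F=0$, we may restrict the supremum to sets with $\mathbf K_F$ invertible. For these, $p_F(x)^{-2}=(\mathbf K_F^{-1})_{xx}$.

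We first draw a consequence of $\Pi<\infty$. The proof uses standard identities for determinantal sampling [12, 15].

**Proposition 1.** *For any $x_1,\dots,x_n$ and $t>0$, the operator $\Sigma=\sum_{i\le n}\phi_i\otimes\phi_i$ satisfies*
$$\sum_{i\le n}\langle\phi_i,(tI+\Sigma)^{-1}\phi_i\rangle^2\le\frac\Pi t,\qquad \log\det(I+\Sigma)\le2\sqrt{n\Pi}.$$

*Proof.* By rescaling $\phi$, it suffices to prove the first bound for $t=1$. Let $\mathbf K$ be the Gram matrix of the $\phi_i$. Draw $J\subset\{1,\dots,n\}$ with probability $\pi(J)=\det\mathbf K_J/\det(I+\mathbf K)$. By Cramer's rule,
$$\mathbb P(i\in J)=1-((I+\mathbf K)^{-1})_{ii}=\langle\phi_i,(I+\Sigma)^{-1}\phi_i\rangle .$$
If $\pi(J)>0$, the points indexed by $J$ are distinct, and $\pi(J)\,p_J(x_i)^{-2}=\pi(J\setminus\{i\})$ for $i\in J$. Hence $\mathbb E[1_{i\in J}\,p_J(x_i)^{-2}]\le1$. The Cauchy–Schwarz inequality gives
$$\mathbb P(i\in J)^2\le\mathbb E[1_{i\in J}\,p_J(x_i)^2].$$
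Summing over $i$ proves the first bound. It implies $\mathrm{tr}\,\Sigma(tI+\Sigma)^{-1}\le\sqrt{n\Pi/t}$, and integrating against $dt/t$ over $[1,\infty)$ proves the second. ∎

**Remark 3.** The last trace bound shows that the eigenvalues of $\Sigma/n$ satisfy $\mu_j\le4\Pi/j^2$. By approximation the same holds for $\int\phi_x\otimes\phi_x\,d\nu$, for every probability measure $\nu$. Thus $\Pi<\infty$ requires the decay condition $\mu_j=O(j^{-b})$ of [7] with $b=2$.

When $\Pi=\infty$, the kernel matrices dominate diagonal matrices of large trace. The use of shattering in the next proof comes from Bourgain and Tzafriri [1].

**Proposition 2.** *If $\Pi(U)=\infty$, then for arbitrarily large $N$ there are a finite $F\subset U$ with $\mathbf K_F$ invertible, numbers $\eta_x\ge0$ and a vector $c\in\mathbb R^F$ such that*
$$\mathrm{diag}(\eta_x)\preceq\mathbf K_F,\qquad\sum\eta_x=N,\qquad\Big\|\sum c_x\phi_x\Big\|=1,\qquad\sum\eta_x|c_x|\ge\tfrac34\sqrt N .$$

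*Proof.* Take $E\subset U$ with $\mathbf K_E$ invertible and $W=\sum_{x\in E}p_E(x)^2$ large. The dual basis $(\phi_x^*)$ of $(\phi_x)_{x\in E}$ satisfies $\|\phi_x^*\|=1/p_E(x)$. By Markov's inequality, at least two thirds of the sign vectors $\epsilon\in\{\pm1\}^E$ satisfy
$$\Big\|\sum\epsilon_xp_E(x)^2\phi_x^*\Big\|^2\le3W .$$

A family of sign vectors *shatters* a set if it realizes all sign patterns on that set. Pajor's lemma [17] states that a family shatters at least as many sets as it has members. So the family above shatters some set together with its complement. One of the two, say $F$, has $\sum_{x\in F}p_E(x)^2\ge W/2$. Matching signs on $F$ gives
$$\sum_{x\in F}p_E(x)^2|c_x|\le\sqrt{3W}\,\Big\|\sum_{x\in F}c_x\phi_x\Big\|\qquad(c\in\mathbb R^F).\tag{1}$$

Let $\eta\ge0$ maximize $\sum\eta_x$ subject to $\mathrm{diag}(\eta_x)\preceq\mathbf K_F$, and let $N$ be the maximum. This semidefinite program is strictly feasible. By duality there is $Z\succeq0$ with $Z_{xx}\ge1$ for all $x$ and $\mathrm{tr}(\mathbf K_FZ)=N$.

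For $c\sim\mathcal N(0,Z)$ we have $\mathbb E|c_x|\ge\sqrt{2/\pi}>3/4$ and $\mathbb E\|\sum c_x\phi_x\|\le\sqrt N$. Taking expectations in (1) gives $N\ge W/(6\pi)$. Moreover, $\sum\eta_x|c_x|-\frac34\sqrt N\|\sum c_x\phi_x\|$ has positive mean. Choose a realization for which it is positive, and normalize. ∎

### 2.3. Sobolev kernels

**Proposition 3.** *Let $\mathcal X=[0,1]^d$ and $\mathcal H_K=H^s(\mathcal X)$ with equivalent norms, where $s>d/2$. If $s\ge d$, then $\Pi<\infty$. If $s<d$, then $\Pi(U)=\infty$ for every ball $U\subset\mathcal X$.*

*Proof.* Let $F\subset U$ be a grid of mesh $\epsilon$. A bump of height one and width $\epsilon$ has norm $O(\epsilon^{d/2-s})$. So $\sum p_F(x)^2$ is at least a constant times $\epsilon^{2s-2d}$, which settles the case $s<d$.

Let $s\ge d$, so that $\mathcal H_K$ embeds in $H^d$. By the Bramble–Hilbert lemma and scaling, on each cube $Q$ every function in the unit ball of $\mathcal H_K$ is uniformly within $C|Q|^{1/2}$ of a polynomial of degree less than $d$. Let $r$ be the dimension of this polynomial space. There are constants $k$ and $C_0\ge\kappa^2$ with the following two properties, for every finite $F$ and every dyadic cube $Q$.

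(i) *At most $r$ points of $F\cap Q$ satisfy $p_F(x)^2>C_0|Q|$.* Indeed, any $r+1$ points of $Q$ carry a combination $\sum a_x\delta_x$ that annihilates the polynomials and has $\max|a_x|=1$. At a point where $|a_x|=1$ we get $p_F(x)\le\|\sum a_x\phi_x\|\le(r+1)C|Q|^{1/2}$.

(ii) *If all $2^{kd}$ dyadic subcubes of $Q$ of volume $2^{-kd}|Q|$ meet $F$, then there is no such point.* Indeed, for $k$ large, Markov's inequality for polynomials bounds the supremum of a polynomial on $Q$ by twice its maximum on $(F\cap Q)\setminus\{x\}$. A function in the unit ball that vanishes on this set is therefore at most $3C|Q|^{1/2}$ at $x$.

For $x\in F$ with $p_F(x)>0$, let $Q_x$ be the largest dyadic cube containing $x$ with $C_0|Q_x|<p_F(x)^2$. Then $p_F(x)^2\le2^dC_0|Q_x|$. By (ii), $Q_x$ contains a maximal dyadic cube disjoint from $F$, of volume at least $2^{-kd}|Q_x|$. Assign $x$ to this cube.

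The maximal cubes are disjoint. Each receives at most $kr$ points, by (i) applied to its first $k$ ancestors. Hence $\sum p_F(x)^2\le2^{(k+1)d}C_0kr$. ∎

## 3. Convergence

In this section we fix $\alpha>0$ and a dense design. Constants $C$ do not depend on $n$. We repeatedly use the Marcinkiewicz–Zygmund inequality for independent centered variables, in the form
$$\Big\|\sum a_i\xi_i\Big\|_{L^q}\le C_q\|a\|_2\max_i\|\xi_i\|_{L^q}\qquad(q\ge2).\tag{2}$$

### 3.1. The linearized problem

Put $\xi_i=-V'(Y_i,y(x_i))$ and $w_i=w(y(x_i))$. The $w_i$ lie between two positive constants. Define
$$B_n=\alpha I+\sum_{i\le n}w_i\,\phi_i\otimes\phi_i,\qquad L_n=B_n^{-1}\sum_{i\le n}\xi_i\phi_i,\qquad\sigma_n(v)=\|B_n^{-1/2}v\| .$$
The definition of $B_n$ gives
$$\sum_{i\le n}\langle v,B_n^{-1}\phi_i\rangle^2\le C\sigma_n(v)^2,\qquad\sigma_n\Big(\sum_{i\le n}a_i\phi_i\Big)\le C\|a\|_2 .\tag{3}$$
In particular $\mathbb E\langle v,L_n\rangle^4\le C\sigma_n(v)^4$.

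**Lemma 1.** *We have $\bar\sigma_n:=\max_x\sigma_n(\phi_x)\to0$. For $v\in\mathcal H_1$ and $m\le m'$,*
$$\mathbb E\max_{m\le n\le m'}\langle v,L_n-L_m\rangle^4\le C\big(\sigma_m(v)^2-\sigma_{m'}(v)^2\big)^2.\tag{4}$$
*For every Hilbert–Schmidt operator $T$, we have $\|TB_n^{-1/2}\|_{HS}\to0$, and $TL_n\to0$ almost surely.*

*Proof.* Let $u_n=B_n^{-1}v$. Then
$$\alpha\|u_n\|^2+\sum_{i\le n}w_i\,Au_n(x_i)^2=\langle v,u_n\rangle\le\|v\|^2/\alpha .$$
A weak limit point $u$ of $(u_n)$ thus has $\sum_iAu(x_i)^2<\infty$. Density and continuity force $u=0$. Hence $\sigma_n(v)\downarrow0$. Dini's theorem gives $\bar\sigma_n\to0$, and dominated convergence gives $\|TB_n^{-1/2}\|_{HS}\to0$.

For $m\le n$, expanding the left side shows that
$$\|B_m^{1/2}(u_m-u_n)\|^2+\langle u_n,(B_n-B_m)u_n\rangle=\sigma_m(v)^2-\sigma_n(v)^2 .$$
Up to a constant, the left side dominates the sum of the squared coefficients of the $\xi_i$ in $\langle v,L_n-L_m\rangle$. So (2) gives (4) without the maximum. Móricz's inequality [14] states that if the fourth moment of every increment of a sequence is bounded by the square of an additive function of the interval, then the same holds for the maximal increment, up to an absolute constant. This proves (4).

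It follows that $\mathbb E\sup_{n\ge m}\langle v,L_n\rangle^2\le C\sigma_m(v)^2$. Summing over the images under $T^*$ of an orthonormal basis gives $\mathbb E\sup_{n\ge m}\|TL_n\|^2\le C\|TB_m^{-1/2}\|_{HS}^2\to0$. ∎

**Remark 4.** For the square loss, $\hat f_{n,\alpha}-f^\dagger=L_n-\alpha B_n^{-1}f^\dagger$. In this case Lemma 1 already gives consistency for every kernel.

For $i\le n$ write $L_{ni}=\langle L_n,\phi_i\rangle$ and $\ell_{ni}=\sigma_n(\phi_i)^2$. Proposition 1 gives
$$\sum_{i\le n}\ell_{ni}^2\le C\Pi.\tag{5}$$
So $\sum_iL_{ni}^4$ has bounded mean when $\Pi<\infty$. To bound it along the whole sequence we use the Fuk–Nagaev inequality of Einmahl and Li [6]. If $S=\sum Z_k$ is a finite sum of independent centered vectors in a separable Banach space, and $q>2$, then
$$\mathbb P(\|S\|\ge2\mathbb E\|S\|+t)\le e^{-t^2/(3\varsigma^2)}+C_q\,t^{-q}\sum\mathbb E\|Z_k\|^q,\tag{6}$$
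where $\varsigma^2$ is the supremum of $\mathbb E\varphi(S)^2$ over linear functionals $\varphi$ of norm one.

**Lemma 2.** *If $\Pi<\infty$, then $\sup_n\sum_{i\le n}L_{ni}^4<\infty$ almost surely.*

*Proof.* Suppose that $\ell_{ii}>\epsilon$ for $k$ indices $i_1<\dots<i_k$, and put $D_r=\det(I+\sum_{l\le r}\phi_{i_l}\otimes\phi_{i_l})$. Dropping the other points from $B_{i_r}$ gives
$$\ell_{i_ri_r}\le C(1-D_{r-1}/D_r)\le C\log(D_r/D_{r-1}).$$
By Proposition 1, $k\epsilon\le C\sqrt k$. Hence $k\le C\epsilon^{-2}$.

For $j\ge0$ let
$$I_{nj}=\{i\le n:\ 2^{-j-1}<\alpha\ell_{ni}/\kappa^2\le2^{-j}\}.$$
These sets cover all $i\le n$ with $\phi_i\ne0$. Since $\ell_{ni}$ decreases in $n$, the set $\bigcup_nI_{nj}$ has at most $C4^j$ elements. We can therefore split $\mathbb N$ into at most $C32^j$ intervals, on each of which $I_{nj}$ is constant and each $\ell_{ni}$ with $i\in I_{nj}$ varies by at most $8^{-j}$.

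Let $m$ denote the first element of such an interval. Let $O_j$ be the sum, over all these intervals and all $i\in I_{mj}$, of the supremum of $(L_{ni}-L_{mi})^4$ on the interval. Each sequence $(\ell_{ni})_n$ has total variation at most $\kappa^2/\alpha$, so (4) gives $\mathbb EO_j\le C4^j8^{-j}$. Thus $\sum_jO_j<\infty$ almost surely.

At time $m$ consider the vector $S=(L_{mi})_{i\in I_{mj}}$ with the $\ell^4$ norm. We have $S=\sum_{k\le m}\xi_kz_k$, where $z_k=(\langle\phi_i,B_m^{-1}\phi_k\rangle)_{i\in I_{mj}}$. By (3), the map $a\mapsto\sum a_kz_k$ has norm at most $C$ from $\ell^2$ to $\ell^2$, and at most $C2^{-j/2}$ from $\ell^2$ to $\ell^\infty$. Its norm from $\ell^2$ to $\ell^4$ is then at most $C2^{-j/4}$. Hence $\varsigma\le C2^{-j/4}$ and $\|z_k\|_4\le C2^{-j/4}$. Also $\sum_k\|z_k\|_4^4\le C$, by (3) and (5).

With $t=2^{-j/8}$ and $q=56$, the right side of (6) is at most $C64^{-j}$. This is summable over all intervals and all $j$. Moreover $(\mathbb E\|S\|_4)^4\le C\sum_{i\in I_{mj}}\ell_{mi}^2$, and $\ell_{mi}\le2\ell_{ni}$ on the interval. By the Borel–Cantelli lemma, almost surely, for all large $j$ and all $n$,
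$$\sum_{i\in I_{nj}}L_{ni}^4\le C\Big(\sum_{i\in I_{nj}}\ell_{ni}^2+2^{-j/2}+O_j\Big).$$
Each of the finitely many remaining values of $j$ contributes a bounded amount, since it has finitely many intervals and $O_j<\infty$. Sum over $j$ and use (5). ∎

### 3.2. Consistency

**Theorem 1.** *Let $\Pi<\infty$. For every $f^\dagger$, every dense design, every $\alpha>0$ and every Hilbert–Schmidt operator $T$,*
$$T(\hat f_{n,\alpha}-f^\dagger)\to0$$
*in probability. If $V''$ does not depend on $Y$, as in Example 1, the convergence is almost sure.*

*Proof.* The variables $\zeta_i=V''(Y_i,y(x_i))-w_i$ are bounded and centered. By Taylor's formula and the definition of $L_n$,
$$\nabla\Phi_n(f^\dagger+L_n)=\alpha f^\dagger+\sum_{i\le n}r_{ni}\phi_i+\sum_{i\le n}\zeta_iL_{ni}\phi_i,\qquad|r_{ni}|\le C'L_{ni}^2 .\tag{7}$$
Here $C'$ is a finite random constant, because $\sup_{n,i}|L_{ni}|<\infty$ by Lemma 2. In the norm $\sigma_n$ the first term is bounded. The second is almost surely bounded, by (3) and Lemma 2.

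The third term equals $\sum_{i,k\le n}\zeta_i\xi_k\langle\phi_i,B_n^{-1}\phi_k\rangle\phi_i$. By (3), its diagonal part has mean square $\sigma_n$-norm at most $C\sum\ell_{ni}^2$. Two off-diagonal terms are uncorrelated unless they involve the same unordered pair of indices. So the off-diagonal part has mean square at most
$$C\sum_{i,k}\langle\phi_i,B_n^{-1}\phi_k\rangle^2\ell_{ni}\le C\sum_i\ell_{ni}^2 .$$
By (5), the $\sigma_n$-norm $M_n$ of (7) is bounded in probability. If all $\zeta_i$ vanish, it is almost surely bounded.

Suppose that $M_n\le Q$ and $\max_i|L_{ni}|\le Q$. By Assumption 2 there is $\varrho=\varrho(Q)>0$ such that the Hessian of $\Phi_n$ at $f^\dagger+L_n+e$ dominates $\varrho B_n$ whenever $\|Ae\|_\infty\le1$. Let $r=1+2Q/\varrho$, and let $n$ be so large that $r\bar\sigma_n\le1$. If $\|B_n^{1/2}e\|=r$, then $\|Ae\|_\infty\le1$ and
$$\Phi_n(f^\dagger+L_n+e)-\Phi_n(f^\dagger+L_n)\ge-Qr+\varrho r^2/2>0 .$$
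By convexity, $\|B_n^{1/2}(\hat f_{n,\alpha}-f^\dagger-L_n)\|\le r$. Therefore
$$\|T(\hat f_{n,\alpha}-f^\dagger)\|\le\|TL_n\|+r\|TB_n^{-1/2}\|_{HS},$$
and Lemma 1 completes the proof. ∎

**Remark 5.** In the last bound $T$ may depend on $n$. Let $P_n$ be finite rank orthogonal projections that increase to the identity so slowly that $\|P_nB_n^{-1/2}\|_{HS}\to0$. Then $P_n\hat f_{n,\alpha}\to f^\dagger$ in probability, in the norm of $\mathcal H_1$.

## 4. Divergence

### 4.1. The bias of a block of samples

A *block* is a finite set $F$ with $\mathbf K_F$ invertible, in which each point $x$ is sampled $m_x\ge1$ times. Let $S_x(t)$ be the average of $V'(Y,y(x)+t)$ over the outputs of the block at $x$.

Append a block to $n_0$ earlier samples, and let $n$ be the new total. Write $h=\hat f_{n,\alpha}-f^\dagger$ and $h_x=Ah(x)$. The optimality condition reads
$$\alpha h+\sum_{x\in F}m_xS_x(h_x)\phi_x+g=0,\tag{8}$$
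where $g=\alpha f^\dagger+\sum_{i\le n_0}V'(Y_i,A\hat f_{n,\alpha}(x_i))\phi_i$. The next result treats $g$ as an arbitrary bounded vector.

**Proposition 4.** *Fix $Q>0$. Consider a sequence of blocks and of vectors $c\in\mathbb R^F$, and put $\theta=\max_x|c_x|/m_x$. Suppose that along this sequence $\mathbf K_F\succeq\tau\,\mathrm{diag}(1/m_x)$ with $\tau\to\infty$, and that for some $q\ge1$*
$$\sum m_x^{-q}\to0,\qquad\sum\frac{|c_x|}{m_x}=O(1),\qquad\theta\Big(1+\sum\frac1{m_x}\Big)\to0.\tag{9}$$
*Then, uniformly over all solutions of (8) with $0<\alpha\le Q$ and $\|g\|\le Q$,*
$$\sum c_xh_x=\sum\frac{c_x\,\beta(y(x))}{m_x}+o_{\mathbb P}(1).$$

*Proof.* All stochastic bounds below are uniform in $\alpha$ and $g$. Note that $m_x\ge\tau/\kappa^2$ and $\sum c_x^2/m_x=O(\theta)$.

*The linear part.* Let $w_x=\mathbb ES_x'(0)$, $\gamma_x=\mathbb ES_x''(0)$, $u_x=-S_x(0)/w_x$ and $\Omega=\mathrm{diag}(m_xw_x)$. Define $L\in\mathbb R^F$ by
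$$(\Omega+\alpha\mathbf K_F^{-1})L=\Omega u .$$
The matrix $P=\Omega^{-1/2}\mathbf K_F^{-1}\Omega^{-1/2}$ has norm at most $C/\tau$. For large $\tau$,
$$L-u=\sum_{k\ge1}(-\alpha)^k\,\Omega^{-1/2}P^k\,\Omega^{1/2}u .$$
The coordinates of $\Omega^{1/2}u$ are independent and centered, with bounded moments. Applying (2) to each term gives, for $a\in\mathbb R^F$ and $p\ge2$,
$$\Big\|\sup_{\alpha\le Q}|a^\top(L-u)|\Big\|_{L^p}\le\frac{C_p}\tau\Big(\sum\frac{a_x^2}{m_x}\Big)^{1/2}.\tag{10}$$
Since $c^\top u$ is centered with variance $O(\theta)$, we get $c^\top L=o_{\mathbb P}(1)$.

Put $\delta_x=\sup_{\alpha\le Q}|L_x-u_x|$ and
$$\Delta_x=|u_x|+|S_x'(0)-w_x|+|S_x''(0)-\gamma_x|+\delta_x .$$
Then $\|\Delta_x\|_{L^p}\le C_pm_x^{-1/2}$ for every $p\ge2$. By (9), $\max\Delta_x=o_{\mathbb P}(1)$ and $\sum|c_x|\Delta_x^2=O_{\mathbb P}(1)$. We work on the event $\max\Delta_x\le1$.

*The quadratic part.* Let $r_x=S_x(L_x)-S_x(0)-w_xL_x$. Taylor's formula gives $|r_x|\le C\Delta_x^2$ and
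$$r_x=(S_x'(0)-w_x)u_x+\tfrac12\gamma_xu_x^2+O(\Delta_x^3+\Delta_x\delta_x).$$
The explicit parts are independent over $x$, with mean $-w_x\beta(y(x))/m_x$ and variance $O(m_x^{-2})$. By (10), $\mathbb E(\Delta_x^3+\Delta_x\delta_x)=o(1/m_x)$ uniformly in $x$. Hence
$$-\sum\frac{c_xr_x}{w_x}=\sum\frac{c_x\,\beta(y(x))}{m_x}+o_{\mathbb P}(1).\tag{11}$$

*An energy estimate.* Let $\sum g_x\phi_x$ be the projection of $g$ onto the span of the features of the block. Then $\sum g_x^2/m_x\le Q^2/\tau$. Put $e_x=h_x-L_x$ and $\omega_x=r_x+g_x/m_x$. Projecting (8) onto this span and subtracting the equation for $L$ gives
$$m_x\big(S_x(h_x)-S_x(L_x)\big)+\alpha(\mathbf K_F^{-1}e)_x=-m_x\omega_x .\tag{12}$$
Let $\mathcal E_x=(S_x(h_x)-S_x(L_x))e_x$. Since $|L_x|\le1$, Assumption 2 gives $\mathcal E_x\ge\varrho\min(e_x^2,|e_x|)$ for a constant $\varrho>0$.

With probability tending to one, $\max|\omega_x|\le\varrho/2$. In that case $|e_x\omega_x|\le\mathcal E_x/2+\omega_x^2/(2\varrho)$. Multiplying (12) by $e_x$ and summing, we obtain
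$$\sum m_x\mathcal E_x+\alpha\,e^\top\mathbf K_F^{-1}e\le C\sum m_x\omega_x^2=O_{\mathbb P}\Big(1+\sum\frac1{m_x}\Big).\tag{13}$$
By (9), $\sum|c_x|\mathcal E_x\le\theta\sum m_x\mathcal E_x=o_{\mathbb P}(1)$.

*The remainder.* We have
$$|S_x(h_x)-S_x(L_x)-w_xe_x|\le C\big(\Delta_x\sqrt{\mathcal E_x}+\mathcal E_x\big).$$
For $|e_x|\le1$ this follows from the mean value theorem. For $|e_x|>1$ it holds because $|S_x(h_x)-S_x(L_x)|$ and $\varrho|e_x|$ are both at most $\mathcal E_x$. By the Cauchy–Schwarz inequality, the sum of these errors with weights $|c_x|$ is $o_{\mathbb P}(1)$.

Now multiply (12) by $a_x=c_x/(m_xw_x)$ and sum. Since $a^\top\mathbf K_F^{-1}a=O(\theta/\tau)$, (13) gives $\alpha\,a^\top\mathbf K_F^{-1}e=o_{\mathbb P}(1)$. Also $|\sum a_xg_x|=O(\sqrt{\theta/\tau})$. Therefore
$$c^\top e=-\sum c_xr_x/w_x+o_{\mathbb P}(1).$$
Together with (11) and $c^\top L=o_{\mathbb P}(1)$, this proves the claim. ∎

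### 4.2. Necessity of the condition

**Theorem 2.** *Let $U\subset\mathcal X$ satisfy $\Pi(U)=\infty$ and $\beta_0:=\inf_{x\in U}|\beta(y(x))|>0$. There are a dense design, a Hilbert–Schmidt operator $T$ and integers $n_k\to\infty$ such that almost surely, for all large $k$,*
$$\|T(\hat f_{n_k,\alpha}-f^\dagger)\|>1\qquad\text{for every }\alpha\in(0,k].$$
*If $f^\dagger$ is not in the closed span of $\{\phi_x:x\in U\}$, the same holds simultaneously for every $\alpha>0$.*

*Proof.* We first construct blocks with a large bias. Fix $R>0$. Take $F,\eta,c$ from Proposition 2 with $N\to\infty$, and put $\tau=\sqrt N/R$.

Since $\sum\eta_xc_x^2\le1$, the points with $|c_x|>4/\sqrt N$ contribute at most $\sqrt N/4$ to $\sum\eta_x|c_x|$. So there is $G\subset F$ on which $\eta_x>0$, $|c_x|\le4/\sqrt N$ and $c_x\beta(y(x))$ has constant sign, with
$$\sqrt N/4\le\sum_{x\in G}\eta_x|c_x|\le\sqrt N .$$
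On $G$ let $m_x=\lceil2\tau/\eta_x\rceil$. This is at most $3\tau/\eta_x$ for large $N$, because $\eta_x\le\kappa^2$.

Off $G$ take $m_x\ge2\tau/\lambda_{\min}(\mathbf K_F)$. Take it also so large that these points do not affect $\theta$, and contribute at most $1/N$ to $\sum(1+|c_x|)/m_x$. Then
$$\mathbf K_F\succeq\tfrac12\mathrm{diag}(\eta_x)+\tfrac12\lambda_{\min}(\mathbf K_F)I\succeq\tau\,\mathrm{diag}(1/m_x).$$
The conditions (9) hold with $q=3$, because
$$\sum_Gm_x^{-3}\le\frac{\kappa^4N}{\tau^3},\qquad\sum_G\frac{|c_x|}{m_x}\le R,\qquad\theta\le\frac{4\kappa^2}{\tau\sqrt N},\qquad\sum_G\frac1{m_x}\le\frac N\tau .$$
By Proposition 4, the unit vector $v=\sum c_x\phi_x$ satisfies
$$|\langle v,h\rangle|\ge\beta_0R/12-o_{\mathbb P}(1).\tag{14}$$

We now build the design in stages. Under the last hypothesis of the theorem, choose $v_0$ orthogonal to all $\phi_x$, $x\in U$, with $\langle v_0,f^\dagger\rangle=2$. Otherwise let $v_0=0$.

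Stage $k$ begins by appending the $k$-th term of a fixed dense design. Let $n_0$ be the number of points so far. Choose $Q_0$ such that, with probability at least $1-2^{-k}$,
$$\sum_{i\le n_0}\ \sup_{|t|\le2^i}|V'(Y_i,y(x_i)+t)|\le Q_0 .\tag{15}$$
Put $\bar\alpha=k+\kappa Q_0\|v_0\|$ and $Q=\bar\alpha(1+\|f^\dagger\|)+\kappa Q_0$.

Apply (14) with $R=24\cdot2^k/\beta_0$. It yields a block in $U$ and a unit vector $v_k$ such that, with probability at least $1-2^{-k}$, every solution of (8) with $\alpha\le Q$ and $\|g\|\le Q$ has $|\langle v_k,h\rangle|>2^k$. Append this block, and let $n_k$ be the new total.

The resulting design is dense, and the operator
$$Th=\Big((2^{-k}\langle v_k,h\rangle)_{k\ge0},\ (2^{-i}\langle\phi_i,h\rangle)_{i\ge1}\Big)$$
is Hilbert–Schmidt. Almost surely, both events of stage $k$ occur for all large $k$. Suppose that they do, and that $h=\hat f_{n_k,\alpha}-f^\dagger$ has $\|Th\|\le1$. Then $|Ah(x_i)|\le2^i$ for all $i$.

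If $\alpha\le\bar\alpha$, then (15) gives $\|g\|\le Q$. Hence $|\langle v_k,h\rangle|>2^k$, a contradiction. This proves the first assertion.

If $v_0\ne0$, then $\langle v_0,\hat f_{n_k,\alpha}\rangle\ge1$. Pairing (8) with $v_0$ gives $\alpha\le\kappa Q_0\|v_0\|\le\bar\alpha$. So the contradiction is reached for every $\alpha$. ∎

**Corollary 1.** *Suppose that $K(x,x)>0$ for all $x$, and that $|\beta|$ has a positive lower bound on some open interval. Fix $\alpha>0$. Then $\hat f_{n,\alpha}$ is consistent for every $f^\dagger$ and every dense design if and only if $\Pi<\infty$.*

*Proof.* Sufficiency is Theorem 1. For necessity, each $x$ has a neighborhood $U$ that is mapped into the given interval by $Af^\dagger$, for a suitable multiple $f^\dagger$ of $\phi_x$. Finitely many of these neighborhoods cover $\mathcal X$. If $\Pi=\infty$, one of them has $\Pi(U)=\infty$. Apply Theorem 2 and Remark 1. ∎

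### 4.3. Application to Sobolev kernels

**Corollary 2.** *Consider logistic or Poisson regression with $\mathcal H_K=H^s([0,1]^d)$, up to equivalence of norms.*

- *If $s\ge d$, then for every dense design and every $\alpha>0$, each continuous linear functional of $\hat f_{n,\alpha}-f^\dagger$ tends to zero almost surely, and so does $\|A\hat f_{n,\alpha}-y\|_{L^2}$.*
- *If $d/2<s<d$, then for every $f^\dagger\ne0$ there is a dense design along which $\hat f_{n,\alpha_n}$ is inconsistent for every choice of $\alpha_n>0$, even one that depends on the data and on $f^\dagger$.*

*Proof.* The first part follows from Proposition 3 and Theorem 1.

For the second, take two disjoint closed balls on which $y$ does not vanish. By means of a smooth cutoff, every function in $\mathcal H_K$ is the sum of a function that vanishes on the first ball and one that vanishes on the second. Since $f^\dagger\neq0$, it cannot lie in the closed span of the features of each of the two balls. Apply Proposition 3 and the last part of Theorem 2 to a ball for which it does not. ∎

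**Example 2.** The Laplace kernel $e^{-|x-x'|}$ has $s=(d+1)/2$. It falls under the first case for $d=1$, and under the second for $d\ge2$.

The functionals used in Theorem 2 may be rough. For smaller $s$ the divergence appears in the plain average of the fitted function.

**Theorem 3.** *Let $\mathcal X=\mathbb R^d/\mathbb Z^d$. Let $K$ be translation invariant, with Fourier coefficients $\hat K(j)\asymp(1+|j|)^{-2s}$ and $d/2<s<d-1$. Suppose that $V'$ is bounded and $\beta_0:=\inf_x|\beta(y(x))|>0$. Then there are a dense design and integers $n_k\to\infty$ such that almost surely, for every $\alpha>0$,*
$$\Big|\int_{\mathcal X}(A\hat f_{n_k,\alpha}-y)\,dx\Big|\to\infty .$$

*Proof.* Let $v=\int\phi_x\,dx$, and take the grid of mesh $1/M$ with $M$ even. Its kernel matrix has eigenvalues $M^d\sum_l\hat K(j+Ml)\gtrsim M^{d-2s}$. The same lower bound holds for every subset of the grid.

Split the grid into layers $t=0,\dots,M-1$ according to the first coordinate. Let $\psi_t$ be the average of the features in layer $t$. The $d$-th backward difference of the sequence $(\psi_t)$ has squared norm
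$$\sum_{j\in\mathbb Z\times(M\mathbb Z)^{d-1}}\hat K(j)\,|1-e^{2\pi ij_1/M}|^{2d}\lesssim M^{1-2s}.$$
So, for $t\ge d$, the squared distance of $\psi_t$ from the span of the earlier layers is $O(M^{1-2s})$.

Let $v_t$ be the projection of $v$ onto the span of layers $0,\dots,t$. Grid translations parallel to the layers fix $v$ and preserve this span. Hence $v_t=\sum_{r\le t}a_{tr}\psi_r$ for some coefficients $a_{tr}$, and
$$\|v_t-v_{t-1}\|^2\lesssim a_{tt}^2M^{1-2s}\qquad(t\ge d).$$
Testing with a fixed bump supported in the other half of the torus gives $\|v-v_{M/2}\|\gtrsim1$. On the other hand, $\|v-v_{M-1}\|\to0$ by continuity of $\phi$. The increments are orthogonal, so some $t>M/2$ has $\|v_t-v_{t-1}\|^2\gtrsim1/M$. For this $t$,
$$a:=|a_{tt}|\gtrsim M^{s-1}.$$
Note that the hypotheses force $d\ge3$ and $s>1$.

Let $F$ consist of layers $0,\dots,t$, and write $v_t=\sum_{x\in F}c_x\phi_x$. On layer $t$ we have $|c_x|=aM^{1-d}$. Let $G$ be a subset of this layer, with at least half of its points, on which $c_x\beta(y(x))$ has constant sign.

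Fix $R>0$. Take $m_x=m=\lceil a/R\rceil$ on $G$. Off $G$ take $m_x\ge m$ so large that these points are negligible, as in Theorem 2. Then
$$\tau=m\,\lambda_{\min}(\mathbf K_F)\gtrsim M^{d-1-s}\to\infty,\qquad\theta\le RM^{1-d},\qquad\sum_G\frac{|c_x|}{m_x}\le R .$$
Since $|G|\le M^{d-1}$ and $m\gtrsim M^{s-1}$, the conditions (9) hold for large $q$. Proposition 4 gives $|\langle v_t,h\rangle|\ge\beta_0R/2-o_{\mathbb P}(1)$. Pairing (8) with $v-v_t$ gives $|\langle v-v_t,h\rangle|\le\|g\|\|v\|/\alpha$.

Now build the design in stages as before. At stage $k$ put $Q=k(1+\|f^\dagger\|)+\kappa n_0\sup|V'|$, which bounds $\|g\|$ for all $\alpha\le k$. Choose $R$ with $\beta_0R/2>k+kQ\|v\|+1$, and then choose $M$ large. With probability at least $1-2^{-k}$ we have $|\langle v,h\rangle|\ge k$ for all $\alpha\in[1/k,k]$. The Borel–Cantelli lemma concludes the proof. ∎

**Example 3.** Theorem 3 applies to logistic regression with the periodized Laplace kernel in dimension $d\ge4$, when the labels are independent tosses of one biased coin. The model is correctly specified and the target is constant, yet the mean of the fitted log-odds is unbounded. By Remark 4, penalized least squares on the same labels recovers the success probability in $L^2$.

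## 5. Conclusion

For semi-stochastic samples, density of the points is enough for the square loss. For a loss with nonzero second order bias it is enough exactly when the leave-one-out variances have bounded sums, under the hypotheses of Corollary 1. The criterion depends only on the kernel, so it is shared by all the inverse problems that [7] associates with one approximation problem.

Some questions remain open. We have not determined whether $\Pi<\infty$ is necessary for a nonquadratic loss with $\beta\equiv0$. When $V''$ depends on the output, we have proved convergence only in probability. Our divergent designs repeat points. Finally, for $d-1\le s<d$ consistency fails, but we do not know whether $A\hat f_{n,\alpha}$ still converges in $L^2$.

## References

1. J. Bourgain and L. Tzafriri, Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis, *Israel J. Math.* 57 (1987), 137–224.
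2. K. Chen, I. Hu and Z. Ying, Strong consistency of maximum quasi-likelihood estimators in generalized linear models with fixed and adaptive designs, *Ann. Statist.* 27 (1999), 1155–1163.
3. A. Christmann and I. Steinwart, Consistency and robustness of kernel-based regression in convex risk minimization, *Bernoulli* 13 (2007), 799–819.
4. D. D. Cox and F. O'Sullivan, Asymptotic analysis of penalized likelihood and related estimators, *Ann. Statist.* 18 (1990), 1676–1695.
5. D. R. Cox and E. J. Snell, A general definition of residuals, *J. Roy. Statist. Soc. B* 30 (1968), 248–275.
6. U. Einmahl and D. Li, Characterization of LIL behavior in Banach space, *Trans. Amer. Math. Soc.* 360 (2008), 6677–6693.
7. S. Guastavino and F. Benvenuto, On the connection between supervised learning and linear inverse problems, arXiv preprint, 2018.
8. P. J. Huber, Robust regression: asymptotics, conjectures and Monte Carlo, *Ann. Statist.* 1 (1973), 799–821.
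9. K.-S. Jun, L. Jain, B. Mason and H. Nassif, Improved confidence bounds for the linear logistic model and applications to bandits, *ICML*, 2021.
10. I. Kalogridis, Generalized nonparametric regression in reproducing kernel Hilbert spaces: consistency and rates of convergence, arXiv:2606.22993.
11. P. Koepernik and F. Pfaff, Consistency of Gaussian process regression in metric spaces, *J. Mach. Learn. Res.* 22 (2021).
12. A. Kulesza and B. Taskar, Determinantal point processes for machine learning, *Found. Trends Mach. Learn.* 5 (2012), 123–286.
13. T. L. Lai, H. Robbins and C. Z. Wei, Strong consistency of least squares estimates in multiple regression II, *J. Multivariate Anal.* 9 (1979), 343–361.
14. F. Móricz, Moment inequalities and the strong laws of large numbers, *Z. Wahrsch. Verw. Gebiete* 35 (1976), 299–314.
15. M. Mutný, M. Dereziński and A. Krause, Convergence analysis of block coordinate algorithms with determinantal sampling, *AISTATS*, 2020.
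16. J. Neyman and E. L. Scott, Consistent estimates based on partially consistent observations, *Econometrica* 16 (1948), 1–32.
17. A. Pajor, *Sous-espaces $\ell_1^n$ des espaces de Banach*, Hermann, Paris, 1985.
18. S. Portnoy, Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity, *Ann. Statist.* 16 (1988), 356–366.
19. I. Steinwart, When does a Gaussian process have its paths in a reproducing kernel Hilbert space?, arXiv:2407.11898.
20. I. Steinwart, D. Hush and C. Scovel, Learning from dependent observations, *J. Multivariate Anal.* 100 (2009), 175–194.
21. S. Vakili, N. Bouziani, S. Jalali, A. Bernacchia and D.-S. Shiu, Optimal order simple regret for Gaussian process bandits, *NeurIPS*, 2021.
22. N. Weill and K. Wang, Pseudo-labeling for unsupervised domain adaptation with kernel GLMs, arXiv:2603.19422.
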